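# WHO WINS A TWO-SIDED ATTENTION MARKET? TWO QUALITY LEVELS VERSUS THREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If every creator's costs, the platform's ranking rule and the initial state are known, can we tell who will capture an attention market? The market runs mirror descent on a separable potential, and creators affect one another only through a single normalizing constant, so one might expect an easy answer.

We show that the answer depends on how many quality levels a creator can choose from. With two levels and a memoryless policy, a market of $n$ creators settles within $3n+3$ epochs. With three levels, predicting the winner is PSPACE-hard. The market can keep changing for $2^{\Omega(n)}$ epochs while staying exponentially close to equal shares, and then become a near-monopoly in one step. Hardness holds with equal ranking weights, an equal start and no randomness, under every quality-sensitive policy in the mirror-descent regime whose total popularity feedback is below one. For memoryless policies it extends to strictly convex costs.

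## 1 INTRODUCTION

Hits are hard to forecast. In the MusicLab experiments, the same songs fared very differently in parallel copies of one market (Salganik et al., 2006). The usual explanation is chance: social influence magnifies early accidents. This suggests that a forecaster with complete information about a noiseless market would have an easy job.

The model of two-sided attention markets in Anonymous (2026), see also Zhu et al. (2025), lets us test that suggestion. Users follow popularity, a platform ranks by popularity and quality, and creators best-respond to their exposure. Exposures then follow mirror descent on a potential with one term per creator. Anonymous (2026) proves global convergence when this potential is convex and local convergence near suitable minima. That paper also identifies the winner when one creator dominates the others and feedback is strong. We ask whether the winner can be identified in general.

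We give each creator a finite menu of qualities and obtain three results. First, with two levels and a memoryless policy, the market settles in linearly many epochs, whatever the shape of its potential (Theorem 1). Second, with three levels the market can evaluate a quantified formula and report its truth value through the identity of the winner (Theorem 2). For basic policies, prediction therefore jumps from polynomial time to PSPACE-complete (Corollary 1). Third, hardness persists under the original model's assumption of strictly convex, continuously differentiable costs (Corollary 2).

The obstacle to such a construction is that the market has no network to wire. Every creator receives the same scalar signal, and responds to it monotonically.

### 1.1 Related Work

**Attention markets.** Maldonado et al. (2018) and Zhu et al. (2023) establish convergence when qualities are fixed. Our dynamics and potential are taken from Zhu et al. (2025) and Anonymous (2026). Neither of the latter studies the complexity of prediction.

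**Descent methods that compute.** Predicting the output is PSPACE-hard for local search (Schäffer & Yannakakis, 1991), the simplex method (Fearnley & Savani, 2015) and $k$-means (Roughgarden & Wang, 2016). Symmetric Hopfield networks (Orponen, 1996) and online gradient descent (Chatziafratis et al., 2019) can also perform polynomial-space computations. These constructions encode the computation in interactions among variables, through a graph, a constraint matrix or a data set. We know of no earlier result of this kind for an explicitly given separable objective on the simplex. We borrow the familiar device of a chain of gadgets, each of which restarts the next (see, e.g., Vattani, 2011). We reduce from quantified subset sum (Travers, 2006; Fearnley & Jurdziński, 2013).

**Hysteresis and mass constraints.** A two-level creator acts as a relay in the sense of Preisach (1935), and our upper bound uses an idea close to return-point memory (Sethna et al., 1993). Here the relays generate their own input. Park & Pego (2023) study whether a separable gradient flow with one mass constraint converges, but not the complexity of finding its limit.

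## 2 ATTENTION MARKETS WITH QUALITY MENUS

There are $n$ creators. Given qualities $q_j$ and popularities $\phi_j$, the platform sets visibilities $v_j\propto\mu_jq_j^\alpha\phi_j^\beta$, where $\mu_j>0$ are ranking weights summing to one. Exposures are $s_j\propto v_j\phi_j^r$, where $r$ measures social influence. Creator $j$ then chooses the quality $\zeta_j(s_j)$ that maximizes $s_jq-c_j(q)$. The new popularities are $\phi_j\propto s_jq_j$ under proportional response (PR), and $\phi_j\propto(v_jq_j)^{1/(1-r)}$ under equilibrium response (ER).

**Definition 1 (Policy).** An *admissible policy* consists of rationals $r,\alpha,\beta\ge0$, not all zero, with $r+\beta<1$, and a choice of PR or ER. For ER we require $\alpha r=0$, which excludes the delayed-gradient case. Put $\eta=1$ for PR, $\eta=1/(1-r)$ for ER, and
$$a=\eta(r+\alpha+\beta)>0,\qquad \gamma=1-\eta(1-r-\beta)\in[0,1).$$
The policy is *memoryless* if $\gamma=0$.

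The memoryless policies are ER with constant ranking and any $r\in(0,1)$, and quality ranking without social influence. Equations (7)–(8) of Anonymous (2026), with time counted from the first best response, give
$$s_j^{t+1}\propto\mu_j^\eta\,\zeta_j(s_j^t)^a\,(s_j^t)^\gamma. \tag{1}$$
Initial exposures are always positive. Update (1) is entropic mirror descent with step $\eta$ on
$$\Phi(\mathbf s)=\sum_j\Big[(1-r-\beta)s_j\log s_j-s_j\log\mu_j-(r+\alpha+\beta)\int_0^{s_j}\log\zeta_j(z)\,dz\Big].$$

**Definition 2 (Menu).** A *menu* lists finitely many qualities in $(0,1]$ and their costs. The marginal costs between consecutive qualities are strictly increasing and lie in $(0,1)$.

We break ties upward. Thus $\zeta_j$ is a step function that rises whenever exposure reaches the next marginal cost, and derivatives of $\Phi$ are taken from the right. The standard descent inequality for a difference of convex functions (Yuille & Rangarajan, 2003) applies. All proofs are in the appendix.

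**Lemma 1.** *Along (1), $\eta\,[\Phi(\mathbf s^t)-\Phi(\mathbf s^{t+1})]\ge\mathrm{KL}(\mathbf s^t\|\mathbf s^{t+1})$. In particular, a memoryless market with finite menus reaches a fixed point in finitely many epochs.*

**Definition 3 (Prediction problem).** Fix a policy. The input to WINNER consists of menus, ranking weights and initial exposures, all rational and written in binary, together with a creator $j$. The question is whether $\liminf_t s_j^t>1/2$.

## 3 TWO LEVELS VERSUS THREE

Table 1: Settling time and prediction.

| Creators' choices | Memoryless policies | Other admissible policies |
|---|---|---|
| At most two levels | At most $3n+3$ epochs (Theorem 1) | Open |
| At most three levels | $2^{\Omega(n)}$ epochs, PSPACE-hard (Theorem 2) | The same (Theorem 2) |
| Strictly convex costs | PSPACE-hard (Corollary 2) | Open |

**Theorem 1 (Two levels).** *Under a memoryless policy, suppose every menu has at most two levels. For all ranking weights and initial exposures, $\mathbf s^t$ is constant for $t\ge3n+3$.*

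For the lower bound, consider formulas
$$\Psi:\quad\exists\xi_1\,\forall\xi_2\cdots\exists\xi_{N-1}\,\forall\xi_N\quad\sum_{i=1}^N b_i\xi_i=T, \tag{2}$$
where $N$ is even, $\xi_i\in\{0,1\}$, and $b_i,T$ are integers in binary. Deciding (2) is PSPACE-complete. Indeed, Fearnley & Jurdziński (2013, Lemma 2) prove this for the game in which a universal and an existential player alternately pick one number from each of a list of pairs, the latter aiming at a given total. Subtracting the first number of each pair and adding two dummy variables gives (2).

**Theorem 2 (Three levels).** *Fix any admissible policy. From $\Psi$ one can construct, in polynomial time, a market with $n=9N+O(1)$ creators, rational menus of at most three levels, equal ranking weights, and two distinguished creators* Yes *and* No. *From equal initial exposures, there is an epoch $t^*$ such that:*

1. *For all $t\le t^*$ and all $j$, $|s_j^t-1/n|\le2^{-n}$.*
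2. *The quality vector changes at least $2^{N/2}$ times up to epoch $t^*$.*
3. *For all $t>t^*$, one creator has exposure at least $1-2^{-n}$. This creator is* Yes *if $\Psi$ is true and* No *otherwise.*

*Consequently WINNER is PSPACE-hard.*

**Corollary 1 (Dichotomy).** *Fix a memoryless policy with $a$ and $\eta$ integers, for example ER with constant ranking and $r=1/2$. WINNER is in P for menus of at most two levels. It is PSPACE-complete for menus of at most $m$ levels, for each $m\ge3$.*

**Corollary 2 (Strictly convex costs).** *For every memoryless policy, Theorem 2 also holds with qualities ranging over $[0,1]$ and costs that are strictly convex, continuously differentiable and piecewise quadratic with at most seven pieces. The costs satisfy $c_j(0)=c_j'(0)=0$ and $c_j'(1)\ge1$.*

Unless P = PSPACE, then, no efficiently checkable criterion identifies the winner in general. Unless NP = PSPACE, a correct forecast need not even have a short certificate.

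**Remark 1.** The construction uses exponentially small differences between qualities, and high precision is unavoidable. In the setting of Corollary 1, if all weights and qualities are multiples of $1/K$, the market settles in time polynomial in $n$ and $K$ (Appendix C).

## 4 AN ECONOMIC INTERPRETATION OF THE THIRD LEVEL

This section is informal. The normalizing constant in (1) measures the intensity of competition. A creator who is nearly indifferent between two qualities amplifies small changes in it. A *riser* upgrades when competition eases slightly, and a *faller* downgrades when it tightens slightly. A chain of risers and fallers produces a programmed sequence of swings, but each move uses up one creator's readiness to act.

A long computation must restore both kinds of creator at once. A crowded epoch restores the risers but trips the fallers. A slack epoch does the reverse.

A third level resolves this conflict. In a very slack epoch, fallers move to a premium quality. The exposure it earns protects them through one crowded epoch, which restores the risers. The fallers then return to their middle level, and everyone is ready again. Risers use their third level for a different purpose: one large swing moves them to a middle level, where they wait for a much smaller swing.

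Groups of creators at successively finer scales can therefore restart and listen to one another. Each group tries the values of one variable in (2), and records its current choice as a tiny shift in competition. The finest group checks whether these shifts add up to the target.

## 5 CONCLUSION

An attention market can be hard to predict without any randomness or hidden information, even though it descends a separable potential. Under memoryless policies, the transition occurs exactly between two and three quality levels. These are worst-case results about the deterministic model, and we do not claim that the construction survives realistic sampling noise. Besides the open cells of Table 1, we leave untreated the delayed-gradient case and the regime $r+\beta\ge1$.

## A PROOFS OF LEMMA 1 AND THEOREM 1

### A.1 Proof of Lemma 1

Write $\eta\Phi=h-G$, where $h(\mathbf s)=\sum_js_j\log s_j$ and
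$$G(\mathbf s)=\gamma h(\mathbf s)+\eta\sum_js_j\log\mu_j+a\sum_j\int_0^{s_j}\log\zeta_j .$$
The function $G$ is convex. By (1), $\nabla h(\mathbf s^{t+1})$ is a subgradient of $G$ at $\mathbf s^t$, up to a multiple of $\mathbf 1$. Hence
$$\eta[\Phi(\mathbf s^t)-\Phi(\mathbf s^{t+1})]\ge h(\mathbf s^t)-h(\mathbf s^{t+1})-\langle\nabla h(\mathbf s^{t+1}),\mathbf s^t-\mathbf s^{t+1}\rangle=\mathrm{KL}(\mathbf s^t\|\mathbf s^{t+1}).$$
If $\gamma=0$, the vector $\mathbf s^{t+1}$ takes only finitely many values, which gives the second claim. □

### A.2 Proof of Theorem 1

Put $w_j^t=\mu_j^\eta\zeta_j(s_j^t)^a$ and $Z_t=\sum_jw_j^t$, so that $s_j^{t+1}=w_j^t/Z_t$. A two-level creator has two possible weights. Dividing them by its marginal cost gives numbers $\underline z_j<\overline z_j$. At epoch $t+1$ the creator is high if $Z_t\le\underline z_j$, low if $Z_t>\overline z_j$, and otherwise unchanged.

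Let $S_t$ be the set of creators whose levels at $t$ and $t+1$ differ, and let $d_t=|Z_{t+1}-Z_t|$. For $t\ge1$, a creator that is high at $t$ has $Z_{t-1}\le\overline z_j$, and one that is low has $Z_{t-1}>\underline z_j$. So members of $S_t$ can move down only if $Z_t>Z_{t-1}$, and up only if $Z_t<Z_{t-1}$. Until the market settles, $Z_t$ therefore alternates between peaks and troughs. For $t\ge1$, $d_t$ is the sum of the weight gaps of the members of $S_t$.

Let $t_0\ge1$ be the first epoch with $d_{t_0}\le d_{t_0-1}$. It exists by Lemma 1.

*Growing swings.* Through epoch $t_0$, the peaks rise and the troughs fall. For $2\le t<t_0$, the inequality $d_t>d_{t-1}$ forces $S_t\setminus S_{t-1}\ne\emptyset$. Consider a creator that has switched twice since epoch 1. It has seen a peak above $\overline z_j$ and a trough at most $\underline z_j$, so it switches at every later epoch through $t_0$. Each creator thus belongs to at most two of the sets $S_t\setminus S_{t-1}$ in this range, and $t_0\le2n+2$.

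*Shrinking swings.* Suppose $S_t\ne\emptyset$ and $d_t\le d_{t-1}$, say with $Z_{t-1}\le Z_{t+1}<Z_t$. Any $j\in S_{t+1}$ moves up, so $\underline z_j\ge Z_{t+1}\ge Z_{t-1}$. It was therefore high at $t$ and low at $t+1$, which gives $j\in S_t$. The case of the opposite direction is symmetric.

Equality $S_{t+1}=S_t$ would produce a cycle of period two, contrary to Lemma 1. Hence $S_{t+1}\subsetneq S_t$ and $d_{t+1}<d_t$. By induction $S_{t_0+n}=\emptyset$. Qualities are constant from epoch $3n+2$, and exposures from epoch $3n+3$. □

## B PROOF OF THEOREM 2

Take $n=9N+n_0$, where $n_0$ is a sufficiently large constant. Both $n_0$ and all constants in $O(\cdot)$ depend only on the policy. Throughout, $o(z)$ stands for $O(n^{-1/2}z)$. Set
$$\kappa=\frac1{1-\gamma},\qquad P=12\kappa^2+2,\qquad V=(1+\gamma)P+3,\qquad B=1+|T|+\sum_i|b_i|,$$
$$\delta_0=\frac{2^{-n}n^{-2N-5}}B,\qquad\delta_k=n^{-2k}\delta_0,\qquad\varepsilon=\frac{\delta_{N+2}}B .$$
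Note that $\delta_0^2\le\varepsilon/n$.

### B.1 Logarithmic coordinates

Let $\bar q=\frac12e^{-4n/a}$. We describe a menu by *levels* $y$, standing for qualities $\bar qe^{y/a}$, and *cutoffs* $\theta$, standing for marginal costs $e^\theta/n$. Every menu will contain level $0$. Creator $j$ chooses its level $y_j^t$ by comparing its *position* $p_j^t=\log(ns_j^t)$ with its cutoffs.

We round qualities and marginal costs to rationals, changing levels and cutoffs by at most $\varepsilon/n$. This takes polynomial time. Using the unrounded levels, define the *scores* and the *signal* by
$$x_j^0=0,\qquad x_j^{t+1}=\gamma x_j^t+y_j^t,\qquad u^t=\log\Big(\frac1n\sum_ie^{x_i^t}\Big).$$
With equal weights and equal initial exposures, (1) gives
$$p_j^t=x_j^t-u^t+O(\varepsilon/n). \tag{3}$$
The error is uniform in $t$ because $\gamma<1$. We absorb the rounding of cutoffs into it, and the proof allows arbitrary errors of this size. At all times,
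$$\kappa\cdot(\text{lowest level of }j)\le x_j^t\le\kappa\cdot(\text{highest level of }j). \tag{4}$$

### B.2 The market

Each creator has a *depth* in $\{0,\dots,N+1\}$. We use two kinds of menu at depth $k\ge1$.

- A **faller** with drop $J$, trigger $\tau$ and height $H$ has levels $-nJ\delta_k,\ 0,\ H\delta_{k-1}$. Its cutoffs are $-\tau\delta_k$ and $(P-1)\delta_{k-1}$.
- A **riser** with jumps $J_1,J_2$ and triggers $\tau_1,\tau_2$ has levels $0,\ nJ_1\delta_k,\ n(J_1+J_2)\delta_k$. Its cutoffs are $\tau_1\delta_k$ and $\kappa nJ_1\delta_k+\tau_2\delta_{k+1}$.

Each depth $k\in\{1,\dots,N\}$ has five fallers of height $4$ and four risers.

| Faller | Drop $J$ | Trigger $\tau$ |
|---|---|---|
| $F_1$ | $P$ | $-n^{-1/2}$ |
| $F_2$ | $1+\gamma P$ | $1/2$ |
| $F_3$ | $P+3+2\gamma$ | $3/2$ |
| $F_4$ | $3+\gamma(P+1)-(1-\gamma)b_k\varepsilon/\delta_k$ | $5/2$ |
| $F_5$ | $V+5(1+\gamma)$ | $7/2$ |

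| Riser | $J_1$ | $\tau_1$ | $J_2$ | $\tau_2$ |
|---|---|---|---|---|
| $L_0$ | $(V-2)/2$ | $P-1/2$ | $2$ | $V-1$ |
| $M_0$ | $(V-2)/2$ | $P-1/2$ | $1$ | $V+1/2$ |
| $L_1$ | $(V+3\gamma)/2$ | $P+1/2$ | $4$ | $V-1$ |
| $M_1$ | $(V+3\gamma)/2$ | $P+1/2$ | $1$ | $V+1/2$ |

Depth $N+1$ has three creators.

- $R$ is a two-level riser with levels $0,\ n\delta_{N+1}$ and cutoff $-(T-\frac12)\varepsilon$.
- $C$ is a faller with drop $V+1$, height $4$ and lower cutoff $-(T+\frac14)\varepsilon$.
- $D$ is a faller with drop $V$, height $12\kappa$ and lower cutoff $-(T-\frac14)\varepsilon$.

All other creators have depth $0$. Yes has levels $0,\ 2n$ and cutoff $(V-1)\delta_1$. No has levels $0,\ 4n$ and cutoff $(V+\frac12)\delta_1$. The rest have only level $0$.

By (4), a creator of depth $i\ge1$ always has score $O(\delta_{i-1})$. While the depth-$0$ scores vanish, $u^t$ is therefore the mean score plus $O(\delta_0^2)$. Each positive depth has at most nine creators, so
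$$u^t=U_k^t+O(\omega_k),\qquad U_k^t:=\frac1n\sum_{\operatorname{depth}(j)\le k}x_j^t, \tag{5}$$
where $\omega_k=\delta_k/n$ for $k\le N$ and $\omega_{N+1}=\varepsilon/n$. This holds whatever the deeper creators do.

### B.3 Calls and answers

In the *$k$-subsystem*, creators of depth less than $k$ are held at fixed levels and all others best-respond. All scores evolve as before and satisfy (4). Depth-$0$ levels and scores are zero.

Let $k\ge2$, and let $\sigma$ be a subset sum of $b_1,\dots,b_{k-1}$. A *call to depth $k$ with offset $\sigma$* is a state of the $k$-subsystem, with its time relabeled $0$, in which:

- the held levels sum to $n(1-\gamma)\sigma\varepsilon$;
- $\frac34\delta_{k-1}\le u^0\le\frac{13}4\delta_{k-1}$;
- each depth-$k$ faller, of height $H_j$, has $x_j^0\ge(H_j-\frac14)\delta_{k-1}$.

The initial state of the market counts as the call to depth $1$, with offset $0$. Define truth values
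$$W_{N+1}(\sigma)=[\sigma=T],\qquad W_k(\sigma)=\neg\big(W_{k+1}(\sigma)\wedge W_{k+1}(\sigma+b_k)\big).$$
Since $N$ is even, $W_1(0)$ is the truth value of $\Psi$.

**Lemma 2.** *Every call to depth $k$ with offset $\sigma$ has a finite answer time $t_1$ such that, in the $k$-subsystem:*

*(i) $-(V-\frac32)\delta_k\le u^t\le u^0+o(\delta_{k-1})$ for $t<t_1$.*

*(ii) $\gamma^{t_1}\le4n^{-4}$.*

*(iii) If $W_k(\sigma)$ is true, the answer is* soft*: $u^{t_1}=-(V+o(1))\delta_k$. Otherwise it is* loud*: $-O(\delta_k)\le u^{t_1}\le-(V+1-o(1))\delta_k$.*

*Proof.* We use downward induction on $k$. The error constants do not grow with the induction. Numerical errors are bounded directly by (4) and (5), and the induction hypothesis is used only to pass on (ii) and to decide comparisons that have a fixed margin.

**Step 1: waiting.** Let $k\ge2$, and let $t_s$ be the first time a depth-$k$ creator chooses a nonzero level. For $t\le t_s$ we have $U_k^t=\sigma\varepsilon+\gamma^t\nu$, where $\nu=U_k^0-\sigma\varepsilon\in[\frac12,\frac72]\delta_{k-1}$ and $0^0=1$. For $j$ of depth $k$, (3) and (5) give
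$$p_j^t=\gamma^tg_j-\sigma\varepsilon+O(\omega_k),\qquad g_j:=x_j^0-\nu. \tag{6}$$
A riser has $x_j^0=O(n\delta_k)=o(\delta_{k-1})$. Together with (4) and the definition of a call, this yields
$$g_j\le-\tfrac14\delta_{k-1}\ \text{ for risers},\qquad(H_j-\tfrac{15}4)\delta_{k-1}\le g_j\le\kappa H_j\delta_{k-1}\ \text{ for fallers}. \tag{7}$$
Since $\kappa H_j\le P-2$, no faller chooses its top level at any time $t\le t_s$. Also $|\sigma|\varepsilon\le\delta_{N+2}$, so $-o(\delta_k)\le u^t\le u^0+o(\delta_{k-1})$. Thus (i) holds during the wait.

For any $k\ge1$, let $n\delta_kY^t$ be the sum of the depth-$k$ levels chosen at time $t$, and put $\hat u^t=u^t/\delta_k$. By (5),
$$\hat u^{t+1}=\gamma\hat u^t+Y^t+o(1). \tag{8}$$

**Step 2: depth $N+1$.** The error in (6) is now $O(\varepsilon/n)$. There are three cases.

- If $\sigma=T$, the signs in (7) keep $R$ and $C$ at level $0$. Eventually $D$ drops, alone.
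- If $\sigma\le T-1$, the same signs keep $C$ and $D$ at level $0$. Eventually $R$ rises, alone.
- If $d:=\sigma-T\ge1$, then $R$ stays at level $0$ and eventually a faller drops. We claim that $C$ drops at $t_s$. By (7), $g_D\ge2g_C$. If $D$ drops at $t_s$, then $\gamma^{t_s}g_D\le(d+\frac14+o(1))\varepsilon$. Hence $\gamma^{t_s}g_C\le(\frac d2+\frac18+o(1))\varepsilon\le(d-\frac13)\varepsilon$, which puts $C$ below its cutoff too.

In each case the moving creator satisfies $\gamma^{t_s}|g_j|\le B\varepsilon=\delta_{N+2}$. As $|g_j|\ge\delta_N/4$, we obtain $\gamma^{t_s}\le4n^{-4}$. The signal and the three scores at $t_s$ are consequently $o(\delta_{N+1})$.

Now apply (8), omitting $o(1)$ terms. If $\sigma=T$, the next value of $\hat u$ is $-V$. If $\sigma>T$, it is $-(V+1)$ or $-(2V+1)$. If $\sigma<T$, it is $1$. In that case both fallers then drop, while $R$ stays high because its score is at least $n\delta_{N+1}$. The following value is $\gamma-2V\le-(V+1)$. This proves the lemma for $k=N+1$.

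**Step 3: starting depth $k\le N$.** For $k\ge2$, (6) and (7) keep the risers and $F_2,\dots,F_5$ at level $0$ for all $t\le t_s$. The lower cutoff of $F_1$ is $n^{-1/2}\delta_k$, which exceeds the $O(\delta_k/n)$ terms in (6). So $F_1$ eventually drops, alone. At that time $\gamma^{t_s}\delta_{k-1}\le8n^{-1/2}\delta_k$, so the signal and all depth-$k$ scores are $o(\delta_k)$. For $k=1$, the same conclusions hold with $t_s=0$.

From $t_s$ on, as long as $u^t=O(\delta_k)$, depth-$k$ creators obey three rules.

**(a)** A creator that has not moved has score $o(\delta_k)$. If it is one of $F_2,\dots,F_5$, it drops when $\hat u$ exceeds its trigger. If it is a riser, it goes to its middle level when $\hat u$ falls below $-\tau_1$. These comparisons are accurate to $o(1)$. The upper cutoffs are out of reach.

**(b)** No move is undone. From the epoch after a drop, the faller's score is at most $-n\delta_k+o(\delta_k)$. From the epoch after a first jump, the riser's score is at least $n\delta_k$. A riser choosing its top level has score at least $\kappa nJ_1\delta_k-O(\delta_k)$, so its next score is at least $\kappa nJ_1\delta_k+nJ_2\delta_k-O(\delta_k)$. In each case the score is past the relevant cutoff by order $n\delta_k$.

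**(c)** After $m$ epochs at its middle level, a riser satisfies $0\le\kappa nJ_1\delta_k-x_j=O(\gamma^mn\delta_k)$. It therefore stays there if $u\ge-(\tau_2-\frac14)\delta_{k+1}$. Once $\gamma^m\le4n^{-4}$, this deficit is $o(\delta_{k+1})$, and the riser goes to its top level if $u\le-(\tau_2+\frac14)\delta_{k+1}$.

**Step 4: running depth $k$.** Rules (a)–(c) and equation (8) give the following table. Signals are shown up to $o(1)$. The entries for $Y$ are exact in the two rows that issue calls, and accurate to $o(1)$ elsewhere.

| Stage | $\hat u^t$ | Moves at $t$ | $Y^t$ | $\hat u^{t+1}$, or call issued at $t$ |
|---|---|---|---|---|
| Start | $0$ | $F_1$ drops | $-P$ | $-P$ |
| | $-P$ | $L_0,M_0$ to middle | $1+\gamma P$ | $1$ |
| | $1$ | $F_2$ drops | $0$ | call, offset $\sigma$ |
| First answer loud | $0$ | $L_0,M_0$ to top | $3$ | $3$ |
| | $3$ | $F_3,F_4$ drop | $-V-3\gamma$ | $-V$ (**soft**) |
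| First answer soft | $0$ | $L_0$ to top | $2$ | $2$ |
| | $2$ | $F_3$ drops | $-P-1-2\gamma$ | $-P-1$ |
| | $-P-1$ | $M_0$ to top; $L_1,M_1$ to middle | $3+\gamma(P+1)$ | $3$ |
| | $3$ | $F_4$ drops | $(1-\gamma)b_k\varepsilon/\delta_k$ | call, offset $\sigma+b_k$ |
| Second answer loud | $0$ | $L_1,M_1$ to top | $5$ | $5$ |
| | $5$ | $F_5$ drops | $-V-5\gamma$ | $-V$ (**soft**) |
| Second answer soft | $0$ | $L_1$ to top | $4$ | $4$ |
| | $4$ | $F_5$ drops | $-V-1-5\gamma$ | $-V-1-\gamma$ (**loud**) |

It remains to justify the passage from each call to its answer. Index the two calls by $i=0,1$.

*The calls are valid.* One epoch before a call, $u\le-(P-o(1))\delta_k$. By (4), each faller of depth $k+1$ has score at least $-O(n\delta_{k+1})$, which is $-o(\delta_k)$. Its position exceeds $(P-1)\delta_k$, so it chooses its top level, regardless of its history. Its score at the call is then at least $(H_j-o(1))\delta_k$. The signal at the call is $(1+o(1))\delta_k$ or $(3+o(1))\delta_k$, and the exact value of $Y$ gives the stated offset.

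*Depth $k$ waits for the answer.* By (i) at depth $k+1$, the signal stays below $(1+o(1))\delta_k$ during the first call and below $(3+o(1))\delta_k$ during the second. The smallest unused faller triggers are $3/2$ and $7/2$, respectively. The signal also stays at least $-(V-\frac32)\delta_{k+1}$, so no riser moves. Hence the $k$-subsystem and the $(k+1)$-subsystem have the same states up to and including the answer time.

*The answer is read correctly.* By (ii) at depth $k+1$, the last part of rule (c) applies to $L_i$ and $M_i$ at the answer time. By (iii), $L_i$ goes to its top level on either answer, and $M_i$ does so exactly on a loud answer. At that time $\hat u=o(1)$, by (5) and (ii).

Let $t_1$ be the time of the bold signal. Before $t_1$ we have $\hat u\ge-(P+1)-o(1)\ge-(V-\frac32)$, and after $t_s$ we have $u=O(\delta_k)$. This proves (i). Claim (ii) is inherited from the first call. Finally, the answer is loud exactly when both calls answer softly, which proves (iii). □

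### B.4 Completing the proof

Let $t^*$ be the answer time of the initial call. By Lemma 2(i), Yes and No choose level $0$ before $t^*$. The market therefore agrees with the $1$-subsystem through the state at $t^*$. All scores up to then are $O(\delta_0)$, which proves claim 1.

For $k\le N-1$, each call to depth $k$ contains at least two calls to depth $k+2$. Either it calls depth $k+1$ twice, or its only call is answered loudly, and a loud answer itself requires two calls. Depth $N+1$ is thus called at least $2^{N/2}$ times. Each such call contains a change of quality, which proves claim 2.

At $t^*$, a soft answer moves only Yes, to level $2n$. A loud answer also moves No, to level $4n$. At $t^*+1$, the claimed winner therefore leads every other score by at least $2n-1$. Whenever this holds, its exposure is at least $1-ne^{2-2n}\ge1-2^{-n}$. It then keeps its top level, the other distinguished creator chooses level $0$, and all remaining levels are at most $1$. So the lead persists, which proves claim 3. □

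## C REMAINING PROOFS FOR SECTION 3

**Proof of Corollary 1.** When $\gamma=0$ and $a,\eta$ are integers, the next vector of levels can be computed exactly from the current one in polynomial time. By Lemma 1, iterating reaches a fixed point, and this uses polynomial space. Theorem 1 bounds the time for two levels. Theorem 2 gives hardness for three. □

**Proof of Corollary 2.** Replace each step response by a continuous, strictly increasing, piecewise linear function with rational breakpoints. Use one piece from the origin to exposure $1/(2n)$, one steep piece at each cutoff, and one nearly flat piece for each level. Confine the steep pieces to positions within $\varepsilon/n$ of the cutoffs, and keep the flat pieces within $\varepsilon/n$ of their levels. There are at most six pieces, and $\zeta_j(1)<1$. Set $c_j(0)=0$ and $c_j'=\zeta_j^{-1}$, extended by one increasing linear piece on $[\zeta_j(1),1]$. These costs have the stated properties.

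Since $\gamma=0$, every wait in Step 1 ends at $t_s=1$. At time $0$, (7) keeps the positions far from the cutoffs. At time $1$, the term $\gamma^tg_j$ in (6) vanishes. Together with the margins in Steps 2–4, this shows that every choice specified in Appendix B is made at distance at least $\varepsilon/5$ from the creator's cutoffs. Through epoch $t^*$, such choices fall on flat pieces, so (3) covers their errors.

For all unspecified choices, the proof uses only (4), which also holds for intermediate levels. After $t^*$ it uses only upper bounds on the losers' levels. The proof therefore applies to the new responses. □

**Proof of Remark 1.** From epoch $1$ on, every exposure is a fraction with denominator at most $Q=nK^{\eta+a}$. Two distinct exposure vectors differ by at least $Q^{-2}$ in some coordinate. By Lemma 1 and Pinsker's inequality, each change lowers $\eta\Phi$ by at least $Q^{-4}/2$. The range of $\Phi$ is $O(\log Q)$, so the market settles within $O(Q^4\log Q)$ epochs. □
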